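\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CC}{CC_{\mathcal{S}}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\title{\sffamily Circumcentered isometry methods via an orthogonal decomposition}
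\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke, Ouyang and Wang proved that the circumcenter method induced by the
identity and finitely many isometries with a common fixed point is well
defined and converges weakly to the nearest common fixed point. We give a
short, self-contained proof, modelled on F.~Riesz's proof of the mean ergodic
theorem. One inner product identity takes the place of weak compactness, the
demiclosedness principles and the convergence theory of Fej\'er monotone
sequences. Their linear convergence theorems follow with the same rates. A
separate example shows that norm convergence can fail, which answers a
question they raised.
\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{\text{$\HH$ is a real Hilbert space}}
\]
and $\Sc=\{T_1,\dots,T_m\}$ is a nonempty set of \emph{isometries}, that is, of
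maps $T\colon\HH\to\HH$ with $\norm{Tx-Ty}=\norm{x-y}$ for all $x,y$. The
standing hypothesis is
\[
\boxed{F:=\textstyle\bigcap_{T\in\Sc}\Fix T\neq\varnothing .}
\]
A \emph{circumcenter} of $\Sc(x):=\{T_1x,\dots,T_mx\}$ is a point of the affine
hull $\aff\Sc(x)$ that is equidistant from $T_1x,\dots,T_mx$. If each $\Sc(x)$
has exactly one circumcenter, denoted $\CC x$, then the mapping $\CC$ is called
\emph{proper}. The iteration $x_{k+1}=\CC x_k$ is the \emph{circumcentered
isometry method}.

Behling, Bello Cruz and Santos introduced such iterations for reflectors
\cite{BCS1,BCS2}, and Bauschke, Ouyang and Wang extended them to isometries in
\cite{BOW}. The central result of \cite{BOW}, made up of Theorems~3.3 and~4.7
there, is that
\begin{equation}\label{eq:main}
\text{$\CC$ is proper, and if $\Id\in\Sc$, then }
(\forall x\in\HH)\quad \CC^kx\weakly\Pro_Fx .
\end{equation}
Our purpose is to simplify its proof. The results are as follows.
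\begin{itemize}
\item Lemma~\ref{lem:key} and Theorems~\ref{thm:proper} and~\ref{thm:weak} form
a complete proof of \eqref{eq:main}. They use only the Cauchy--Schwarz
inequality and orthogonal projection onto closed subspaces.
\item Theorems~\ref{thm:lin} and~\ref{thm:av} and Proposition~\ref{prop:DR}
recover the other main results of \cite{BOW}, which concern linear convergence.
\item Proposition~\ref{prop:example}, which to our knowledge is new, shows that
weak convergence in \eqref{eq:main} cannot be replaced by norm convergence.
\end{itemize}

The convergence proof in \cite{BOW} examines weak cluster points. It places them
in $F$ by a demiclosedness principle for circumcenter mappings
\cite[Theorem~3.20]{BOWproper}, which is derived from Browder's principle. It
then applies a theorem on Fej\'er monotone sequences
\cite[Proposition~5.9]{BC}, which rests on weak sequential compactness. That
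step requires $F$ to be affine. This is a hypothesis in \cite{BOW}, and it was
later shown to be automatic because isometries are affine
\cite[Proposition~3.4 and Corollary~3.5]{BOWlinear}. Ouyang's subsequent proof
\cite[Theorem~2.9 and Proposition~3.9]{Ouyang} uses the same tools in a more
general setting.

We need none of these tools, and we never pass to a subsequence. We compute the
weak limit by testing the iterates against the displacements $y-Ty$. The same
identity that evaluates these inner products also identifies $F$. Splitting the
space into fixed vectors and displacements is Riesz's device for the mean
ergodic theorem \cite{Riesz}; what we add is that it applies directly to the
nonlinear map $\CC$. Related orthogonality relations appear in
\cite[Lemma~5.4]{BOW} and \cite[Lemma~2.29]{BOWlinear}. Two elementary
observations are kept from earlier work: the circumcenter is a projection
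\cite[Lemma~2]{BCS1}, and $\norm{x-Tx}$ is at most twice the circumradius
\cite[Section~3.4]{BOWproper}. For the rates we keep the comparison argument of
\cite{BCS1,BCS2,BOW} and merely shorten it.

Section~\ref{sec:aux} contains the identity, Section~\ref{sec:map} treats
properness, and Section~\ref{sec:method} treats convergence. Reflectors are
considered in Section~\ref{sec:refl} and the counterexample in
Section~\ref{sec:example}.

As for notation, $\Pro_C$ is the projector onto a nonempty closed convex set
$C$, $\R_C:=2\Pro_C-\Id$ is the reflector, and $\weakly$ denotes weak
convergence. The set $\aff\Sc$ consists of the operators $\sum_i\lambda_iT_i$
with $\sum_i\lambda_i=1$.

\section{An auxiliary result}\label{sec:aux}

Define the closed linear subspace
\[
\boxed{D:=\overline{\spn}\,\{y-Ty \mid y\in\HH,\ T\in\Sc\}.}
\]
Moving the origin to $z\in F$ replaces each $T$ by the isometry
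$x\mapsto T(x+z)-z$. This leaves $D$ unchanged and translates fixed points,
circumcenters and projections by $-z$. We may therefore assume that $0\in F$
whenever it is convenient.

\begin{lemma}\label{lem:key}
Suppose that $0\in F$. Then
\begin{equation}\label{eq:key}
(\forall T\in\Sc)(\forall x,y\in\HH)\qquad \innp{x,\,y-Ty}=\innp{Tx-x,\,Ty},
\end{equation}
and $F=D^\perp$. Hence, in general, $F$ is a translate of $D^\perp$.
\end{lemma}

\begin{proof}
Each $T\in\Sc$ preserves distances and norms, so $\innp{x,y}=\innp{Tx,Ty}$.
Subtracting $\innp{x,Ty}$ gives \eqref{eq:key}. If $x\in F$, then the right side
of \eqref{eq:key} vanishes, so $x\in D^\perp$. If $x\in D^\perp$, then
$\norm{x-Tx}^2=2\innp{x,x-Tx}=0$ for every $T\in\Sc$, so $x\in F$.
\end{proof}

\section{Properness of the circumcenter mapping}\label{sec:map}

\begin{theorem}[cf.\ {\cite[Theorem~3.3]{BOW}}]\label{thm:proper}
The mapping $\CC$ is proper, and for all $x\in\HH$ and $z\in F$:
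\begin{enumerate}
\item $\CC x=\Pro_{\aff\Sc(x)}z$. In particular, one may take $z=\Pro_Wx$ for
any nonempty closed convex $W\subseteq F$, including $W=F$.
\item $\norm{a-z}^2=\norm{a-\CC x}^2+\norm{\CC x-z}^2$ for every
$a\in\aff\Sc(x)$.
\item $\Pro_F\CC x=\Pro_Fx$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $z=0$. Any $a,b\in\Sc(x)$ have the same norm $\norm{x}$, so
\[
(\forall p\in\HH)\qquad \norm{p-a}^2-\norm{p-b}^2=2\innp{p,b-a}.
\]
Thus $p$ is a circumcenter exactly when it lies in $\aff\Sc(x)$ and is
orthogonal to all directions of this finite-dimensional affine subspace, that
is, when $p=\Pro_{\aff\Sc(x)}0$. This proves properness and (i), and (ii) is
Pythagoras' theorem. Finally, $x-\CC x$ is an affine combination of the vectors
$x-T_ix$, so it lies in $D=F^\perp$. This gives (iii).
\end{proof}

\section{Convergence of the circumcenter method}\label{sec:method}

In this section $x_0\in\HH$ is arbitrary and $x_k:=\CC^kx_0$. By
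Theorem~\ref{thm:proper}(iii),
\begin{equation}\label{eq:shadow}
(\forall k\in\mathbb N)\qquad \Pro_Fx_k=\Pro_Fx_0 .
\end{equation}

\subsection{Weak convergence}

\begin{theorem}[cf.\ {\cite[Theorem~4.7]{BOW}}]\label{thm:weak}
If $\Id\in\Sc$, then $x_k\weakly\Pro_Fx_0$; hence $x_k\to\Pro_Fx_0$ when
$\dim\HH<\infty$.
\end{theorem}

\begin{proof}
Assume that $0\in F$ and put $r_k:=\norm{x_k-x_{k+1}}$. Since $x_k\in\Sc(x_k)$,
Theorem~\ref{thm:proper}(ii) gives $r_k^2=\norm{x_k}^2-\norm{x_{k+1}}^2$. So
$(x_k)$ is bounded and $r_k\to0$. For $T\in\Sc$, both $x_k$ and $Tx_k$ are at
distance $r_k$ from $x_{k+1}$. Hence, by \eqref{eq:key},
\begin{equation}\label{eq:test}
(\forall y\in\HH)\qquad
|\innp{x_k,y-Ty}|=|\innp{Tx_k-x_k,Ty}|\le 2r_k\norm{y}\to0 .
\end{equation}
By linearity and the boundedness of $(x_k)$, we get $\innp{x_k,h}\to0$ for every
$h\in D$, that is, $\Pro_Dx_k\weakly0$. Since $F=D^\perp$, \eqref{eq:shadow}
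yields $x_k=\Pro_Fx_0+\Pro_Dx_k\weakly\Pro_Fx_0$.
\end{proof}

The proof of \eqref{eq:main} is now complete.

\subsection{Linear convergence}

In finite dimensions, \eqref{eq:test} already gives a rate. For earlier results
of this kind, see \cite[Theorem~3.3]{BCS2} and
\cite[Theorems~5.4 and~5.6]{BOWlinear}.

\begin{corollary}
If $\Id\in\Sc$ and $\dim D<\infty$, then there is $\gamma\in[0,1[$, independent
of $x_0$, such that $\norm{x_k-\Pro_Fx_0}\le\gamma^k\norm{x_0-\Pro_Fx_0}$ for
all $k$.
\end{corollary}

\begin{proof}
Keep the notation of the last proof and fix an orthonormal basis of $D$. Each
basis vector is a finite linear combination of displacements. So \eqref{eq:test}
provides $c>1$, independent of $x_0$ and $k$, with
\[
\norm{\Pro_Dx_k}^2\le c\,r_k^2
=c\,\big(\norm{\Pro_Dx_k}^2-\norm{\Pro_Dx_{k+1}}^2\big).
\]
As $\Pro_Dx_k=x_k-\Pro_Fx_0$, we can take $\gamma:=\sqrt{1-1/c}$.
\end{proof}

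The next two theorems do not require $\Id\in\Sc$.

\begin{theorem}[cf.\ {\cite[Theorem~4.14]{BOW}}]\label{thm:lin}
Let $W\subseteq F$ be a nonempty closed affine subspace and let
$\gamma\in[0,1[$. Suppose that $G\colon\HH\to\HH$ satisfies
\[
(\forall x\in\HH)\qquad Gx\in\aff\Sc(x)\quad\text{and}\quad
\norm{Gx-\Pro_Wx}\le\gamma\norm{x-\Pro_Wx};
\]
the first condition holds for every $G\in\aff\Sc$. Then
$\norm{x_k-\Pro_Wx_0}\le\gamma^k\norm{x_0-\Pro_Wx_0}$ for all $k$.
\end{theorem}

\begin{proof}
For $x\in F$, the first condition gives $Gx=x$, and the second then gives
$x\in W$. So $W=F$. With $z:=\Pro_Fx_0=\Pro_Fx_k$, Theorem~\ref{thm:proper}(ii)
shows that $\norm{x_{k+1}-z}\le\norm{Gx_k-z}\le\gamma\norm{x_k-z}$.
\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem~4.15]{BOW}}]\label{thm:av}
Let $G\in\aff\Sc$ satisfy $\Fix G\subseteq F$. Then $\Fix G=F$. Suppose also that
$\HH=\mathbb R^n$ and that $G$ is linear and averaged, i.e.,
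$G=(1-\alpha)\Id+\alpha N$ with $0<\alpha<1$ and $N$ nonexpansive. Then
$\gamma:=\norm{G\Pro_{F^\perp}}<1$ and
$\norm{x_k-\Pro_Fx_0}\le\gamma^k\norm{x_0-\Pro_Fx_0}$ for all $k$.
\end{theorem}

\begin{proof}
Every member of $\aff\Sc$ fixes the points of $F$, so $\Fix G=F$. Under the
further hypotheses, $F$ is a linear subspace, and each unit vector
$u\in F^\perp$ has $Nu\ne u$ and $\norm{Nu}\le1$. Thus $\norm{Gu}<1$ by strict
convexity of the unit ball, and $\gamma<1$ by compactness. Since
$Gx-\Pro_Fx=G\Pro_{F^\perp}(x-\Pro_Fx)$, Theorem~\ref{thm:lin} applies with
$W=F$.
\end{proof}

\section{Reflectors and the Douglas--Rachford method}\label{sec:refl}

Let $U_1,U_2$ be closed affine subspaces with $W:=U_1\cap U_2\ne\varnothing$.
Put $L_i:=U_i-U_i$ and $T:=\frac12(\Id+\R_{U_2}\R_{U_1})$, and let $c_{\rm F}$
be the cosine of the Friedrichs angle between $L_1$ and $L_2$. The remaining
main result of \cite{BOW} transfers the following known rate from $T$ to $\CC$.
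The rate is quoted in \cite{BOW} as well, and we use it only in this section.

\begin{fact}[{\cite[Proposition~3.6 and Theorem~4.1]{BCNPW}}]\label{fact:DR}
If $U_1,U_2$ are linear, then
$\Pro_{\Fix T}=\Pro_W+\Pro_{U_1^\perp\cap U_2^\perp}$, and
$\norm{T^dx-\Pro_{\Fix T}x}\le c_{\rm F}^d\norm{x-\Pro_{\Fix T}x}$ for all
$x\in\HH$ and $d\ge1$.
\end{fact}

\begin{proposition}[cf.\ {\cite[Proposition~5.18]{BOW}}]\label{prop:DR}
Suppose that $\Sc$ consists of finite (possibly empty) compositions of
$\R_{U_1}$ and $\R_{U_2}$, and that $T^d\in\aff\Sc$ for some integer $d\ge1$.
Let $K\subseteq\aff(U_1\cup U_2)$ be a closed affine subspace with
$L_1\cap L_2\subseteq K-K$. Then
\[
(\forall x\in\HH)(\forall k\in\mathbb N)\qquad
\norm{\CC^k\Pro_Kx-\Pro_Wx}\le c_{\rm F}^{dk}\norm{\Pro_Kx-\Pro_Wx}.
\]
\end{proposition}

\begin{proof}
Assume that $0\in W$, and put $x_k:=\CC^k\Pro_Kx$ and $z:=\Pro_Wx$. Since
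$x-x_0\perp W$ and $W\subseteq F$, \eqref{eq:shadow} gives $\Pro_Wx_k=z$. Both
reflectors map $U_1+U_2$ into itself, so $x_k\in U_1+U_2$, and therefore
$\Pro_{\Fix T}x_k=z$. By Theorem~\ref{thm:proper}(ii) and Fact~\ref{fact:DR},
$\norm{x_{k+1}-z}\le\norm{T^dx_k-z}\le c_{\rm F}^d\norm{x_k-z}$.
\end{proof}

\begin{remark}
In place of $K\subseteq\aff(U_1\cup U_2)$, the statement in \cite{BOW} asks only
that $K-K\subseteq L_1+L_2$, but its proof takes $K$ through a point of $W$. That
case is covered above. Some condition on the position of $K$ is necessary: the
estimate fails for $\HH=\mathbb R$, $U_1=U_2=\{0\}$, $\Sc=\{\Id\}$ and
$K=\{1\}$.
\end{remark}

\section{Failure of strong convergence}\label{sec:example}

The last section of \cite{BOW} asks whether the convergence in
Theorem~\ref{thm:weak} is strong. We first prescribe an orbit and then build the
isometries. Orbits that drift slowly near a sphere are a familiar source of such
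examples \cite{GL,Hundal,BT}. Step~3 below is the standard isometric dilation of
a contraction \cite[Chapter~I]{SNF}.

\begin{proposition}\label{prop:example}
There are a separable Hilbert space $\HH$, a set $\Sc$ consisting of $\Id$ and
four linear isometries, and a point $x\in\HH$ such that $\CC^kx\weakly0$ but
$\inf_k\norm{\CC^kx}>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the orbit.} Take a Lipschitz function $\varphi$ of norm $1$ in
$L^2(\mathbb R)$ that is positive on $]0,1[$ and zero elsewhere. Let
$(e_k)_{k\ge1}$ be the standard basis of $\ell^2$. In
$L^2(\mathbb R)\oplus\ell^2$, set
\[
v_k:=\big(\varphi(\cdot-\log k),\,e_k/k\big),\quad
w_k:=v_k/\norm{v_k},\quad
c_k:=\innp{w_k,w_{k+1}},\quad
x_k:=c_1\cdots c_{k-1}w_k\qquad(k\ge1).
\]
We have $c_k>0$ because $\log2<1$. Also
$1-c_k=\frac12\norm{w_k-w_{k+1}}^2=O(k^{-2})$, because $\norm{v_k}\ge1$ and
$\norm{v_k-v_{k+1}}=O(1/k)$. Hence $\inf_k\norm{x_k}>0$.

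Let $X$ be the closed span of the $x_k$. The sequence is bounded and
$x_j\perp x_k$ for $j\ge3k$, so $x_k\weakly0$. Put $d_k:=x_k-x_{k+1}$, and let
$g_k\in X$ be the multiple of $\Pro_X(0,e_k)$ with $\innp{g_k,x_k}=1$. Then
$\innp{g_k,x_j}=0$ for $j\ne k$. Together with the choice of $c_k$, this gives
\begin{equation}\label{eq:orth}
x_{k+1}\perp g_k\quad\text{and}\quad x_{k+1}\perp d_k .
\end{equation}
Moreover, $d_k$ equals the finite sum $\sum_j\innp{d_k,x_j}g_j$, since both
vectors lie in $X$ and have the same inner product with every $x_i$.

\emph{Step 2: two contractions.} Choose $\varepsilon_k>0$ with
$\sum_k\varepsilon_k\norm{g_k}^2\le\frac14$, and define a continuous seminorm on
$X$ by $q(x):=(\sum_k\varepsilon_k\innp{x,g_k}^2)^{1/2}$. As $d_k$ is a finite
combination of the $g_j$, there is $M_k>\norm{d_k}$ such that $|\innp{x,g_k}|$
and $|\innp{x,d_k}|$ are at most $M_kq(x)$ for all $x\in X$. Put
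$\delta_k:=2^{-k-1}M_k^{-2}$ and
\[
Ax:=\sum_{k\ge1}\varepsilon_k\innp{x,g_k}g_k,\qquad
Bx:=\sum_{k\ge1}\delta_k\innp{x,g_k}d_k .
\]
By Cauchy--Schwarz and the choice of $\delta_k$, both series converge absolutely,
and
\[
\innp{Ax,x}=q(x)^2,\quad \norm{Ax}\le\tfrac12q(x),\quad
|\innp{Bx,x}|\le\tfrac12q(x)^2,\quad \norm{Bx}\le\tfrac12q(x).
\]
For $\sigma=\pm1$, the operator $N_\sigma:=\Id-A-\sigma B$ therefore satisfies
\[
\norm{N_\sigma x}^2
=\norm{x}^2-2\innp{Ax+\sigma Bx,x}+\norm{Ax+\sigma Bx}^2
\le\norm{x}^2-q(x)^2+q(x)^2=\norm{x}^2,
\]
and
\begin{equation}\label{eq:N}
N_\sigma x_k=x_k-\varepsilon_kg_k-\sigma\delta_kd_k .
\end{equation}

\emph{Step 3: the isometries.} Let $\HH:=X\oplus X\oplus\cdots$, and identify $X$
with the first summand. Let $\Sc$ consist of $\Id$ and the linear isometries
\[
T_{\sigma,\tau}(h_0,h_1,h_2,\dots):=
\big(N_\sigma h_0,\ \tau(\Id-N_\sigma^*N_\sigma)^{1/2}h_0,\ h_1,\ h_2,\dots\big),
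\qquad\sigma,\tau=\pm1 .
\]
The set $\aff\Sc(x_k)$ contains $x_k$ and the two midpoints
$\frac12(T_{\sigma,1}x_k+T_{\sigma,-1}x_k)=N_\sigma x_k$. By \eqref{eq:N}, it
thus contains $x_k-d_k=x_{k+1}$. By \eqref{eq:orth} and \eqref{eq:N}, $x_{k+1}$
is orthogonal to every $T_{\sigma,\tau}x_k-x_k$. Hence
$x_{k+1}=\Pro_{\aff\Sc(x_k)}0=\CC x_k$ by Theorem~\ref{thm:proper}(i), and
$x:=x_1$ has the required properties.
\end{proof}

\section{Concluding remarks}

With the origin placed in $F$, the convergence theorem reduces to two facts about
the decomposition $\HH=F\oplus D$. The component of the iterates in $F$ never
moves, and the component in $D$ tends weakly to zero by \eqref{eq:test}.
Proposition~\ref{prop:example} shows that the second component need not tend to
zero in norm. The four isometries constructed there are not surjective, so the
example does not decide whether methods induced by compositions of reflectors
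always converge strongly.

\end{document}
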